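# Nearly Optimal Augmentation of Krylov Subspaces for Arbitrary Nonsingular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Residual bounds for augmented Krylov methods presuppose that a good augmentation subspace is available. It is shown here that its existence is enough. Suppose that for a nonsingular matrix $A$ some unknown subspace of dimension $p$, added to $m$ Krylov vectors, reduces every residual by a certain factor. A randomized, transpose-free restarted method is described which, with high probability, attains any prescribed factor exceeding this one by a fixed ratio, over an arbitrary sequence of right-hand sides. For a fixed target factor the price is $O(m(m+p)\log^2\kappa)$ products with $A$, paid once, where $\kappa$ is a supplied upper bound for $\|A\|_F\|A^{-1}\|_2$. At about twice the number of products, only $O((m+p)\log\kappa)$ long vectors need be stored. Arithmetic is assumed exact. No definiteness, normality or spectral gap is required. The proof also identifies the best factor attainable by augmentation with a singular value of a matrix polynomial, up to a shift of $m$ in the dimension.

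## 1 Introduction

A restarted minimal residual method for the linear system $Ax=b$ can often be accelerated by searching in a subspace

$$K_m(A,r)+\mathcal W,\qquad K_m(A,r)=\operatorname{span}\{r,Ar,\dots,A^{m-1}r\},$$

where $r$ is the current residual and $\mathcal W$ is retained from earlier cycles or earlier right-hand sides [8, 16, 18]. Saad [19] bounded the resulting residual under the hypothesis that $A\mathcal W$ is close to an invariant subspace. His analysis leaves two questions open. How well can the best subspace of a given dimension perform, whether or not it is nearly invariant? And can a method that is given no subspace be guaranteed to do about as well?

Later work compares acceleration strategies through angles between subspaces [9], and gives bounds for prescribed deflation spaces when the Hermitian part of $A$ is positive definite [22]; see also the survey [20]. The hypothesis that a recycled subspace approximates the right one generally cannot be verified in advance, as noted recently in [15]. A priori guarantees do exist for randomized deflation of the largest eigenvalues or singular values [2, 11]. For positive definite systems, Chen, Huber, Lin and Zaid [6] show that a random block Krylov method matches a whole class of such preconditioners in the number of block steps. We know of no result which compares a computable method with the best augmentation of a general matrix.

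This paper gives such a comparison. For a nonsingular $A\in\mathbb C^{n\times n}$ define

$$\psi_m(\mathcal W)=\sup_{\|v\|=1}\operatorname{dist}\big(v,\,AK_m(A,v)+A\mathcal W\big),\qquad \psi_{m,p}=\inf_{\dim\mathcal W\le p}\psi_m(\mathcal W). \tag{1}$$

Thus $\psi_{m,p}$ is the best reduction per cycle that $p$ extra vectors can guarantee when they are chosen with full knowledge of $A$. Suppose, for instance, that $\psi_{m,p}<1/8$. The method of Section 3 is given $m$ and a number $\kappa\ge\max\{\|A\|_F\|A^{-1}\|,6\}$, but not $p$. With probability at least $1-3/\kappa$ it solves any sequence of systems with matrix $A$, to relative residuals $\epsilon_1,\dots,\epsilon_T$, using

$$m\sum_{t=1}^T\big\lceil\log_2(1/\epsilon_t)\big\rceil+O\big(m(m+p)\log^2\kappa\big)$$

products with $A$. The second term does not depend on $T$. Theorem 3.1 gives the general statement, and Theorem 3.2 brings the number of stored vectors within a logarithmic factor of $m+p$.

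Three difficulties have to be overcome. First, the polynomial implicit in (1) depends on $v$. Section 2 shows that a single polynomial suffices if $m$ more vectors are allowed. Second, the best subspace may be extremely sensitive to perturbations. A few random Krylov sequences reduce the sensitivity to a power of $\kappa$. Third, slow cycles reveal information about $A\mathcal W$, whereas the method needs $\mathcal W$. The preimages are obtained by solving a homogeneous system from a random initial guess.

Section 4 treats subspaces that tolerate perturbations, which is the situation of [19]. A simpler method then suffices, and it yields explicit bounds in terms of singular values for all sectorial matrices. Section 5 gives two examples. All results are in exact arithmetic and count products and storage only. They concern the methods defined here and say nothing about selection by harmonic Ritz vectors.

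The following notation is used. Unmarked norms are 2-norms, and $\mathbb P_m^*$ is the set of polynomials of degree at most $m$ with $q(0)=1$. The orthogonal projector onto $X$ is $P_X$, and $P_X^\perp=I-P_X$. The gap between two subspaces is $\Theta(X,Y)=\|P_X-P_Y\|$; for equal dimensions it equals $\|P_Y^\perp P_X\|$. We write $s_j(B)$ for the $j$-th largest singular value of $B$, with $s_j(B)=0$ beyond the last one. The singular values of $A$ in *increasing* order are $\sigma_1\le\dots\le\sigma_n$. We put $\kappa_F=\|A\|_F/\sigma_1$, so that $n\le\kappa_F^2$. A Gaussian vector has independent standard complex normal entries. Such an entry $\xi$ has density at most $1/\pi$, and hence

$$\Pr\{|\xi-z|\le t\}\le t^2\qquad(z\in\mathbb C). \tag{2}$$

## 2 The Best Augmentation Subspace

Exchanging the roles of the vector and the polynomial in (1) leads to the quantity

$$\varphi_{m,p}=\inf_{q\in\mathbb P_m^*}s_{p+1}\big(q(A)\big).$$

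For $p=0$, the numbers $\psi_{m,0}$ and $\varphi_{m,0}$ are the worst-case and ideal GMRES values, and their ratio can be arbitrarily small [24]. The next lemma shows that only $m$ singular values are responsible for this discrepancy.

**Lemma 2.1** *Let $B(a)=B_0+a_1B_1+\dots+a_mB_m$, where the $B_j$ are matrices of the same size with $n$ columns. If $\min_{a\in\mathbb C^m}\|B(a)v\|<\rho$ for every unit vector $v$, then $s_{m+1}(B(a))<\rho$ for some $a$.*

**Proof.** For $\lambda>0$ put

$$F(v,a)=\|B(a)v\|^2+\lambda\|a\|^2\|v\|^2,\qquad f(v)=\min_aF(v,a).$$

For $v\ne0$ the function $F(v,\cdot)$ is a strictly convex quadratic. Its minimizer $a(v)$ therefore depends smoothly on the real and imaginary parts of $v$. By compactness, finitely many of the open sets $\{v:\|B(a)v\|<\rho\}$ cover the unit sphere. We can therefore fix $\lambda$ so small that

$$\mu=\max_{\|v\|=1}f(v)<\rho^2.$$

By homogeneity $f(v)\le\mu\|v\|^2$ for all $v$.

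Let the unit vector $v_0$ attain $\mu$ and let $a_0=a(v_0)$. The Hermitian form $H(v)=F(v,a_0)-\mu\|v\|^2$ vanishes at $v_0$. The derivative of $a(\cdot)$ at $v_0$ is a real linear map from $\mathbb R^{2n}$ to $\mathbb R^{2m}$. If $h$ lies in its kernel, then $a(v_0+th)-a_0=O(t^2)$ for real $t\to0$. Since $F(v,\cdot)$ is a quadratic with minimum at $a(v)$,

$$H(v_0+th)=f(v_0+th)-\mu\|v_0+th\|^2+O(t^4)\le O(t^4).$$

The left-hand side has the form $ct+H(h)t^2$. Adding the inequalities for $t$ and $-t$ gives $H(h)\le0$, and so $\|B(a_0)h\|^2\le\mu\|h\|^2$.

The kernel has real codimension at most $2m$, so it contains a nonzero vector of every complex subspace of dimension $m+1$. The minimax principle gives $s_{m+1}(B(a_0))^2\le\mu$. ∎

The lemma is a metric counterpart of the theorem that locally linearly dependent operators have a combination of small rank [4]. The first-order conditions at a worst-case GMRES vector were studied in [10]. The argument above uses the second-order conditions.

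**Theorem 2.1** *For every nonsingular $A$ and all $m\ge1$, $p\ge0$,*

$$\varphi_{m,p+m}\le\psi_{m,p}\le\varphi_{m,p}.$$

**Proof.** Given $q\in\mathbb P_m^*$, let $A\mathcal W$ be spanned by the leading $p$ left singular vectors of $q(A)$. Since $q(A)v\in v+AK_m(A,v)$, we get $\psi_m(\mathcal W)\le s_{p+1}(q(A))$.

Conversely, let $\dim\mathcal W\le p$ and $\psi_m(\mathcal W)<\rho$. Lemma 2.1, applied to $B_j=P_{A\mathcal W}^\perp A^j$, gives $q\in\mathbb P_m^*$ with $s_{m+1}(P_{A\mathcal W}^\perp q(A))<\rho$. The matrix $P_{A\mathcal W}\,q(A)$ has rank at most $p$, so $s_{p+m+1}(q(A))<\rho$. ∎

## 3 A Self-Augmenting Method

### 3.1 The algorithm

Fix $m\ge1$, a target factor $0<\rho<1$, a margin $0<\tau\le1/2$, and numbers

$$\theta=1-\tau,\qquad \kappa\ge\max\{\kappa_F,\,3/\tau\},\qquad \ell=\left\lceil\frac{10\log\kappa}{\log(1/\rho)}\right\rceil. \tag{3}$$

An element of an affine subspace is called *nearly minimal* if its norm is at most $1/\theta$ times the smallest possible. Exact minimizers may be used everywhere except in Section 3.4.

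A *cycle at $v$ modulo a subspace $R$* computes $d\in K_m(A,v)$ and $c\in R$ such that

$$v^+=v-Ad-c$$

is nearly minimal in $v+AK_m(A,v)+R$. The cycle is *fast* if $\|v^+\|\le\rho\|v\|$, and *slow* otherwise.

The method maintains a list $Z$ of vectors. The list is initially empty and is kept from one right-hand side to the next. At all times the augmentation subspace is the block Krylov subspace

$$\mathcal W=\sum_{z\in Z}K_{m+1}(A,z).$$

**ALGORITHM 3.1** *Self-Augmenting GMRES*

1. Set $x:=0$ and $r:=b$.
2. While $\|r\|>\epsilon\|b\|$ Do:
3. &emsp;Perform a cycle at $r$ modulo $A\mathcal W$.
4. &emsp;If it is fast, set $x:=x+d+A^{-1}c$ and $r:=r^+$.
5. &emsp;Else append $r$ to $Z$ and Repeat:
6. &emsp;&emsp;Set $R:=A\mathcal W+\operatorname{span}\{r\}$. Draw a new Gaussian vector $g$ and set $w:=g$.
7. &emsp;&emsp;Let $v$ be a nearly minimal element of $Ag+R$.
8. &emsp;&emsp;For $j=1,\dots,\ell$: perform a cycle at $v$ modulo $R$; if it is slow go to line 9, otherwise set $w:=w-d$ and $v:=v^+$.
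9. &emsp;&emsp;Append $g$, $w$ and $v$ to $Z$.
10. &emsp;Until all $\ell$ cycles in line 8 were fast.
11. EndDo

The vector $A^{-1}c$ in line 4 belongs to $\mathcal W$ and is known from the coefficients of $c$.

One execution of lines 6–9 is a *run*. A run is *complete* if its $\ell$ cycles are all fast. Every slow cycle, in line 3 or in line 8, starts exactly one new run. Throughout a run,

$$Aw-v\in R. \tag{4}$$

Choices among nearly minimal elements and their coefficients are made by a fixed measurable rule. Within a run the rule may use anything known before the run, as well as random numbers independent of $g$. It may depend on $g$ only through the affine subspace $Ag+R$.

Several ingredients have precedents. Enlarging the search space when a contraction test fails is the principle of Spillane's adaptive method [21]. Iterating on a homogeneous system from a random guess comes from adaptive multigrid [5]. The description of $A^{-1}r$ as a null vector of a projected matrix is used in [23].

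### 3.2 Basic results

We first show that a complete run very nearly brings $r$ into $A\mathcal W$. Suppose that $r\notin A\mathcal W$ at the start of a run, and let $y$ be a unit vector in $R$ orthogonal to $A\mathcal W$. Call the run *faulty* if it is complete and its final vectors satisfy $|y^HAw|\le\kappa^7\|v\|$. Runs with $r\in A\mathcal W$ are never called faulty.

**Lemma 3.1** *Conditionally on the past, a run is faulty with probability at most $4\kappa^{-4}$. If a run with $r\notin A\mathcal W$ is complete and not faulty, then, with $\mathcal W$ as at the start of the run,*

$$A\mathcal W+\operatorname{span}\{Aw\}=A\mathcal W\oplus\operatorname{span}\{\tilde y\},\qquad \|yy^H-\tilde y\tilde y^H\|\le\kappa^{-7}, \tag{5}$$

*for a unit vector $\tilde y\perp A\mathcal W$.*

**Proof.** Let $u$ be a unit vector in $A^{-1}R$ orthogonal to $\mathcal W$. Then

$$|y^HAu|=\operatorname{dist}(Au,A\mathcal W)\ge\sigma_1.$$

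Write $g=\xi u+g'$ with $g'\perp u$. The coefficient $\xi$ is standard complex normal and independent of $g'$. Condition on $g'$ and on any auxiliary random numbers. Because $Ag+R=Ag'+R$, this fixes every $v$ and $d$ of the run, and it decides whether the run is complete. The final $w$ is $\xi u$ plus a fixed vector. By (2), a complete run is faulty with conditional probability at most $\kappa^{14}\|v\|^2/\sigma_1^2$.

In a complete run $\|v\|\le2\rho^\ell\|P_R^\perp Ag'\|$. Moreover $\rho^\ell\le\kappa^{-10}$ and $\mathbb E\|P_R^\perp Ag'\|^2\le\|A\|_F^2$. Taking expectations gives the bound $4\kappa^{14}\kappa^{-20}\kappa_F^2\le4\kappa^{-4}$.

Finally, (4) gives $P_{A\mathcal W}^\perp Aw=(y^HAw)y+P_R^\perp v$. If the run is complete and not faulty, this vector is nonzero and makes an angle with $y$ whose sine is at most $\kappa^{-7}$. Normalizing it gives $\tilde y$. ∎

For the rest of Section 3 assume that, for some $p$,

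$$\psi_{m,p}<\theta^2\rho, \tag{6}$$

and put $k=\min\{m+p,n\}$. By Theorem 2.1 there is a polynomial $q\in\mathbb P_m^*$ such that

$$Q\equiv q(A)=L+E,\qquad\operatorname{rank}L\le k,\qquad\|E\|\le\theta^2\rho. \tag{7}$$

This polynomial appears only in the analysis. The norm of $L$ may be very large. The next lemma, a form of the randomized range finder argument [13], disposes of this problem.

**Lemma 3.2** *Let $G=[g_1,\dots,g_k]$ consist of the Gaussian vectors intended for the first $k$ runs, and let $X_0$ be the range of $QAG$. With probability at least $1-2/\kappa$,*

$$\|P_{X_0}^\perp L\|\le\theta^2\rho\,\kappa^5. \tag{8}$$

*Once $k$ runs have ended, $X_0\subseteq A\mathcal W$.*

**Proof.** The inclusion holds because $QAg_i\in AK_{m+1}(A,g_i)$.

Choose $V\in\mathbb C^{n\times k}$ with orthonormal columns such that $LA=LAVV^H$. The square matrix $G_1=V^HG$ has independent standard complex normal entries. With $Y=G_1^{-1}V^HA^{-1}$ we have $LAGY=L$, and therefore $L=QAGY-EAGY$. It follows that

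$$\|P_{X_0}^\perp L\|\le\|E\|\,\|AG\|\,\|G_1^{-1}\|/\sigma_1.$$

By Markov's inequality, $\|AG\|_F^2\le k\kappa\|A\|_F^2$ except with probability $1/\kappa$. The norm of each row of $G_1^{-1}$ is the reciprocal of the distance from one column of $G_1$ to the span of the others. This distance is distributed as $|\xi|$. By (2) and a union bound, $\|G_1^{-1}\|_F^2\le k^2\kappa$ except with probability $1/\kappa$. When both bounds hold, the factor multiplying $\|E\|$ is at most $k^{3/2}\kappa\,\kappa_F\le\kappa^5$, since $k\le n\le\kappa^2$. ∎

Progress will be measured by a determinant, as is common in online learning [1]. Put $\Delta=\tau\theta\rho$, and for a subspace $X$ define

$$M_X=I+\Delta^{-2}L^HP_X^\perp L,\qquad\Phi(X)=\log\det M_X.$$

Note that

$$z^HM_Xz=\|z\|^2+\Delta^{-2}\operatorname{dist}(Lz,X)^2. \tag{9}$$

Hence $\Phi\ge0$, and $\Phi$ does not increase when $X$ is enlarged.

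**Lemma 3.3** *If a cycle at $v$ modulo $X$ is slow, and if $X'\supseteq X+K_{m+1}(A,v)$, then $\Phi(X')\le\Phi(X)-3\tau/4$.*

**Proof.** Scale $v$ to unit length, and put $e=P_X^\perp Qv$ and $f=P_X^\perp Lv$. The vector $e$ belongs to the affine subspace searched by the cycle. Since the cycle is slow, $\|e\|>\theta\rho$. By (7),

$$\|e-f\|\le\theta^2\rho<\theta\|e\|,\qquad\|f\|>\theta\rho-\theta^2\rho=\Delta.$$

The first inequality shows that the sine of the angle between $e$ and $f$ is at most $\theta$. Since $X'$ contains $X$ and $e$, we obtain $\operatorname{dist}(Lv,X')\le\theta\|f\|$. By (9),

$$\frac{v^HM_{X'}v}{v^HM_Xv}\le\frac{\Delta^2+\theta^2\|f\|^2}{\Delta^2+\|f\|^2}\le\frac{1+\theta^2}{2}\le1-\frac{3\tau}4.$$

All eigenvalues of $M_X^{-1}M_{X'}$ lie in $(0,1]$, and the smallest is at most $1-3\tau/4$. Taking the logarithm of their product gives the result. ∎

**Lemma 3.4** *Assume (8), and consider a complete run which is not faulty and which starts with $X_0\subseteq A\mathcal W$. If $\mathcal W'$ is the augmentation subspace after the run, then $\Phi(A\mathcal W')\le\Phi(R)+\tau/4$.*

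**Proof.** If $r\in A\mathcal W$, then $R\subseteq A\mathcal W'$ and there is nothing to prove. Otherwise let $X'\subseteq A\mathcal W'$ be the subspace in (5). The matrix $P_R-P_{X'}=yy^H-\tilde y\tilde y^H$ vanishes on $X_0$. By (5) and (8),

$$\Delta^{-1}\|(P_R-P_{X'})L\|\le\frac1{\tau\kappa^2}\le\frac\tau9.$$

By (9) and the triangle inequality, the eigenvalues of $M_R^{-1}M_{X'}$ are at most $(1+\tau/9)^2$. At most one of them exceeds 1, because

$$M_{X'}-M_R=\Delta^{-2}L^H(yy^H-\tilde y\tilde y^H)L$$

has at most one positive eigenvalue. Hence $\Phi(A\mathcal W')\le\Phi(X')\le\Phi(R)+2\tau/9$. ∎

### 3.3 Comparison with the best subspace

In the theorems below, each right-hand side $b_t$ and tolerance $0<\epsilon_t<1$ may depend on the solutions returned earlier. We write

$$C_T=\sum_{t=1}^T\left\lceil\frac{\log(1/\epsilon_t)}{\log(1/\rho)}\right\rceil$$

for the number of cycles that suffices for the first $T$ systems when every cycle achieves the factor $\rho$.

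**Theorem 3.1** *Let $A$ be nonsingular, let the parameters satisfy (3), and suppose that $\psi_{m,p}<(1-\tau)^2\rho$. With probability at least $1-3/\kappa$, Algorithm 3.1 performs at most*

$$N=25\,\tau^{-1}(m+p)\log\kappa$$

*slow cycles over the whole sequence of right-hand sides, and for every $T$ it solves the first $T$ systems with at most*

$$m\,\big[\,C_T+(\ell+10)N\,\big] \tag{10}$$

*products with $A$.*

**Proof.** After $n$ runs $\mathcal W=\mathbb C^n$ almost surely, and no later cycle is slow. There are thus at most $n+1\le\kappa^2+1$ runs. Since $\kappa\ge6$, Lemma 3.1 shows that a faulty run occurs with probability at most $1/\kappa$. By Lemma 3.2, with probability at least $1-3/\kappa$ no run is faulty and (8) holds. Assume that this is the case.

Define the *current subspace* $X$ to be $A\mathcal W+\operatorname{span}\{r\}$ while the loop of lines 5–10 is active, and $A\mathcal W$ otherwise. It changes in only two ways.

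(a) *After a slow cycle.* If the cycle is in line 3, then $r$ is appended to $Z$, and the new $X$ contains the old one and $K_{m+1}(A,r)$. If the cycle is in line 8, then $w$ and $v$ are appended. By (4), the new $X$ contains the old one and $K_{m+1}(A,v)$. In both cases $\Phi(X)$ decreases by at least $3\tau/4$, by Lemma 3.3.

(b) *After a complete run.* Here $X$ changes from $R$ to the new $A\mathcal W$. If $k$ runs have ended before this one, $\Phi(X)$ increases by at most $\tau/4$, by Lemma 3.4.

If there are fewer than $k$ runs, there are fewer than $k$ slow cycles. Otherwise consider the moment just after the $k$-th run. At most $k+1$ slow cycles have occurred. Also $X\supseteq X_0$, so (7) and (8) give

$$\Phi(X)\le k\log(1+\kappa^{10}/\tau^2)\le12k\log\kappa.$$

Let $N'$ be the number of later slow cycles. There are at most $N'+1$ later runs. Since $\Phi\ge0$,

$$\frac{3\tau}4N'-\frac\tau4(N'+1)\le12k\log\kappa.$$

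The total number of slow cycles is therefore at most $k+\frac32+24\tau^{-1}k\log\kappa\le N$.

It remains to count products. Store the vectors $A^jz$ for $z\in Z$ and $0\le j\le m+1$. A cycle then costs $m$ products, and appending a vector costs $m+1$. There are at most $C_T$ fast cycles in line 3. Each run, together with the slow cycle in line 3 and the appending in line 5 that may precede it, costs at most

$$m+1+\ell m+4(m+1)\le m(\ell+10).$$

There are at most $N$ runs, which proves (10). ∎

The algorithm does not use $p$, so the theorem holds with the least $p$ satisfying (6). The margin $\tau$ can be made arbitrarily small, at the expense of the second term in (10) only.

The comparison extends to methods which iterate with a projected matrix. Any scheme that starts from $r$ and $p$ fixed vectors $z_i$, forms linear combinations, and multiplies $m-1$ times by $A$ stays inside $K_m(A,r)+\sum_iK_m(A,z_i)$. Its worst-case factor is therefore at least $\psi_{m,mp}$, and Theorem 3.1 applies with $mp$ in place of $p$.

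### 3.4 Storage

The implementation just described stores $O(mN)$ vectors. However, any element of $\mathcal W$ can be recovered from $Z$ by Horner's rule,

$$\sum_{j=0}^mA^jZa_j=Za_0+A\big(Za_1+A(Za_2+\cdots)\big), \tag{11}$$

with $m$ products, however long the list is. The coefficients can be found from a sketched least-squares problem, as in [17].

We use the following consequence of the matrix product theorem of Clarkson and Woodruff [7, Section 2]. Given $D$ and $\beta$, there is a random scaled sign matrix $\Sigma$ with $s=O(D^2\tau^{-2}\log(1/\beta))$ rows, whose entries are $O(\log(1/\beta))$-wise independent, such that for any fixed subspace of dimension at most $D$,

$$(1-\tau)\|u\|^2\le\|\Sigma u\|^2\le(1+\tau)\|u\|^2\quad\text{for all $u$ in the subspace}, \tag{12}$$

with probability at least $1-\beta$. For a complex subspace, one applies their theorem to an orthonormal basis of the span of its real and imaginary parts. The matrix $\Sigma$ is determined by a seed of $O(\log(1/\beta)\log(ns))$ bits and need not be stored.

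**Theorem 3.2** *Under the assumptions of Theorem 3.1, Algorithm 3.1 can be implemented so that, with probability at least $1-4/\kappa$, it stores at most $4N+m+O(1)$ vectors of length $n$ and for every $T$ solves the first $T$ systems with at most*

$$(2m+2)\,\big[\,C_T+(\ell+10)N\,\big]$$

*products with $A$. The number of additional scalars stored is polynomial in $m$, $p$, $1/\tau$, $\log\kappa$, and the logarithm of the number of cycles performed.*

**Proof.** Number the minimizations in lines 3, 7 and 8 consecutively. In the $j$-th one, minimize $\|\Sigma_ju\|$ instead of $\|u\|$, where $\Sigma_j$ is a previously unused sketch with $\beta=1/(2\kappa j^2)$.

Sketches are prepared in batches. When none is left, draw $B=(m+1)|Z|+1$ new ones. Generate the vectors $A^iz$, for $z\in Z$ and $1\le i\le m+1$, one at a time, and record their images under every sketch of the batch. This costs fewer than $B$ products. When a vector is appended to $Z$, record the corresponding images under the unused sketches, at a cost of $m+1$ products. At most three vectors are appended per minimization, so $D=(m+1)(|Z|+3B+1)+1$ bounds the dimension of every subspace met during the batch.

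Each $\Sigma_j$ is independent of the problem to which it is applied. Hence (12) holds on the linear span of every affine subspace searched, except with total probability less than $1/\kappa$. When it holds, the sketched minimizer is unique, depends only on the affine subspace and on $\Sigma_j$, and is nearly minimal, because $\sqrt{(1+\tau)/(1-\tau)}\le1/\theta$.

Consider the idealized process in which every sketch violating (12) is replaced by the identity. It obeys the rules of Section 3.1, so by Theorem 3.1 it has at most $N$ slow cycles with probability at least $1-3/\kappa$. It coincides with the actual process except with probability $1/\kappa$.

The long vectors stored are those of $Z$, which number at most $4N$, the $m+1$ Krylov vectors of the current cycle, and a fixed number of others. The seeds and recorded images account for the scalars.

A cycle costs $m$ products for its Krylov vectors and $m+1$ for forming $c$ by (11). Charging one more product to each minimization pays for all batches but the last. A cycle is thus charged $2m+2$ products, and line 7 is charged $m+3$. The last batch costs at most $4N(m+1)$ products, and so does all the appending. Beyond the fast cycles of line 3, the total is at most

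$$N\big[(\ell+1)(2m+2)+(m+3)+8(m+1)\big]\le(2m+2)(\ell+10)N.\qquad∎$$

## 4 Case of Subspaces that Tolerate Perturbations

### 4.1 General result

The bounds of [19, Section 3] hold for every $\mathcal W$ such that $A\mathcal W$ lies within a given gap of a fixed subspace $U$. Under a hypothesis of this type, neither sketches nor block Krylov subspaces are needed.

The *lean variant* of Algorithm 3.1 is obtained by three changes:

1. All minimizations are exact, and $\tau=1/2$ is used in (3).
2. The updates of $x,r$ in line 4 and of $w,v$ in line 8 are also carried out after slow cycles.
3. The only vector ever appended to $Z$ is the $w$ of line 9, and $\mathcal W=\operatorname{span}Z$.

Relation (4) and Lemma 3.1 remain valid, with the same proof.

**Theorem 4.1** *Let $A$ be nonsingular and $0<\eta<1$. Assume that there is a subspace $U$ of dimension $p$ such that*

$$\psi_m(\mathcal W')\le\rho\quad\text{whenever}\quad\Theta(U,A\mathcal W')\le\eta. \tag{13}$$

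*With probability at least $1-1/\kappa$, the lean variant keeps $\dim\mathcal W\le(p+1)/\eta^2$ at all times, and for every $T$ it solves the first $T$ systems with at most*

$$m\left[C_T+(\ell+3)\frac{p+1}{\eta^2}\right]$$

*products with $A$.*

**Proof.** Define the current subspace $X$ as in the proof of Theorem 3.1. Consider a slow cycle at $v$ modulo $X$, and let $u=v^+/\|v^+\|$. By exact minimization,

$$u\perp AK_m(A,v)+X,\qquad u^Hv=\|v^+\|>\rho\|v\|.$$

We claim that $\|P_Uu\|>\eta$. Otherwise $U'=(I-uu^H)U$ has dimension $p$, and every unit vector of $U$ is within distance $\eta$ of it. Hence $\Theta(U,U')\le\eta$. Since $u\perp U'$,

$$\operatorname{dist}\big(v,AK_m(A,v)+U'\big)\ge u^Hv>\rho\|v\|,$$

which contradicts (13) for $\mathcal W'=A^{-1}U'$.

After the slow cycle, $X$ becomes $X\oplus\operatorname{span}\{u\}$. In line 3 this holds because the new residual is $v^+$. In line 8 it follows from (4). In particular $\dim R=\dim\mathcal W+1$ at the start of every run, so $r\notin A\mathcal W$. Every run which is not faulty raises $\dim\mathcal W$ by one. A first faulty run would therefore be among the first $n+1$, and by Lemma 3.1 there is none with probability at least $1-1/\kappa$. There are then at most $n$ runs.

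The number $\operatorname{tr}(P_UP_X)$ starts at zero and never exceeds $p$. By the claim, each slow cycle raises it by more than $\eta^2$. By (5), each complete run lowers it by at most $\kappa^{-7}$, since $yy^H-\tilde y\tilde y^H$ has at most one positive eigenvalue. The number of slow cycles is thus at most

$$(p+n\kappa^{-7})/\eta^2\le(p+1)/\eta^2.$$

This also bounds the number of runs and $\dim\mathcal W$. Store $Z$ and $AZ$. A run, together with the slow cycle in line 3 that may precede it, then costs at most $m+\ell m+2\le m(\ell+3)$ products. ∎

For example, let $U$ be invariant, and let $q\in\mathbb P_m^*$ satisfy $\|q(A)P_U^\perp\|\le s$ and $\|q(A)P_U\|\le c$. Saad's Corollary 3.1 [19] gives (13) with $\rho=\sqrt{s^2+\eta^2c^2}$. Whenever this number is less than one, the lean variant attains it without being given any approximation to $U$.

### 4.2 Sectorial and Hermitian case

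The subspace $U$ in Theorem 4.1 need not be invariant. This freedom gives an explicit bound for nonnormal matrices in which no eigenvector condition number appears.

**Theorem 4.2** *Let $A$ be nonsingular, with field of values contained in the closed sector $|\arg z|\le\alpha$, where $0\le\alpha\le\pi/2$. For $0\le p<n$ put*

$$\nu=\frac{\pi}{2(\pi-\alpha)},\qquad m=\left\lceil9\left(\frac{4\sigma_n}{\sigma_{p+1}}\right)^{\nu}\right\rceil.$$

*Then (13) holds with $\eta=1/3$ and $\rho=1/2$. Consequently, with probability at least $1-1/\kappa$, the lean variant with these values of $m$ and $\rho$ keeps $\dim\mathcal W\le9(p+1)$ and solves the first $T$ systems with*

$$O\left(\Big(\frac{\sigma_n}{\sigma_{p+1}}\Big)^{\nu}\Big[\sum_{t=1}^T\log\frac2{\epsilon_t}+(p+1)\log\kappa\Big]\right) \tag{14}$$

*products with $A$. The implied constant is absolute.*

**Proof.** Scale $A$ so that $\sigma_n=1$, and put $s=\sigma_{p+1}/4$. Let $\Omega$ be the intersection of the sector with the closed unit disk. It is convex and contains both $0$ and the field of values. Let $\gamma$ be the Green function of its complement with pole at infinity.

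Compare $\gamma$ with $e^{-1}\operatorname{Re}(-z)^\nu$ on the region $0<|z|<e$, $|\arg(-z)|<\pi-\alpha$. The latter function is harmonic, vanishes on the bounding rays, and is at most 1 on the arc. On the arc $\gamma(z)\ge\log|z|=1$. The maximum principle gives $\gamma(-s)\ge s^\nu/e$, and hence $e^{m\gamma(-s)}\ge e^{9/e}>23$.

Let $F_m$ be the Faber polynomial of degree $m$ for $\Omega$. Since $\Omega$ is convex, $|F_m|\le2$ on $\Omega$ and $|F_m(z)|\ge e^{m\gamma(z)}-1$ outside it [14]. Since $\Omega$ also contains the field of values, $\|F_m(A)\|\le2$ [3]. Thus $f=F_m/F_m(-s)$ satisfies $\|f(A)\|\le1/11$ and $|f(0)|\le1/11$. Define

$$q(t)=\frac{1-f(t)}{(1-f(0))(1+t/s)}\in\mathbb P_m^*,\qquad B=(I+A/s)^{-1}.$$

For every unit vector $v$ we have $q(A)v=Bu$ with $\|u\|\le6/5$.

Because $A+A^H$ is positive semidefinite, $\|(I+A/s)z\|^2\ge\|z\|^2+\|Az\|^2/s^2$ for all $z$. Hence $\|B\|\le1$ and $s_{p+1}(B)\le1/4$. Let $U$ be spanned by the leading $p$ left singular vectors of $B$. Split $u=u'+u''$ orthogonally, with $u'$ in the span of the corresponding right singular vectors. If $\Theta(U,A\mathcal W')\le1/3$, then

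$$\operatorname{dist}\big(q(A)v,A\mathcal W'\big)\le\tfrac13\|u'\|+\tfrac14\|u''\|\le\tfrac5{12}\|u\|\le\tfrac12.$$

This proves (13), and the rest follows from Theorem 4.1. ∎

For a Hermitian positive definite matrix, $\nu=1/2$ and the leading factor in (14) is $\sqrt{\lambda_n/\lambda_{p+1}}$, the order associated with exact deflation of the $p$ smallest eigenvalues. For a Hermitian indefinite matrix, the theorem applies to $iA$ with $\nu=1$.

## 5 Two Examples

**Invariant subspaces can be far from optimal.** Let $A=I-S$, where $Se_j=e_{j+1}$ for $j<n$ and $Se_n=0$. This is the upwind difference matrix. Its only invariant subspace of dimension $p$ is $U=\operatorname{span}\{e_{n-p+1},\dots,e_n\}$. The vector $e_1+\dots+e_{n-p}$ is orthogonal to $AU$, and to $AK_j(A,e_1)$ for all $j<n-p$. With $b=e_1$, augmentation by $U$ therefore leaves a residual of at least $n^{-1/2}$ until $n-p$ steps have been taken, with or without restarts.

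On the other hand, the field of values lies in the right half-plane, and

$$\sigma_j=2\sin\frac{(2j-1)\pi}{4n+2},\qquad\text{so that}\qquad\frac{\sigma_n}{\sigma_{p+1}}\le\frac{2n+1}{2p+1}.$$

Take $p=\lceil\sqrt n\,\rceil$, $\epsilon_t=1/n$ and $\kappa$ polynomial in $n$. By Theorem 4.2, the lean variant stores $O(\sqrt n)$ vectors and uses $O(\sqrt n\log n)$ products per system, apart from a one-time cost of $O(n\log n)$.

**The one-time cost can be matched by unrestarted GMRES.** Let $p\ge1$, $0<a\le1/2$ and $0<h\le(a/2p)^2$, and put

$$\Lambda=\{h,2h,\dots,ph\}\cup[a,1],\qquad J=\frac p{4\sqrt a}\log\frac a{2ph}.$$

Suppose that $q\in\mathbb P_j^*$ satisfies $|q|\le2^{-p-1}$ on $\Lambda$. Its $p$-th forward difference at $0$ with step $h$ then has modulus at least $1/2$. Bernstein's inequality for $[a,1]$ gives $|q(z)|\le2^{-p-1}e^{4j\sqrt a}$ for $|z|\le a$. By Cauchy's estimate on disks of radius $a/2$,

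$$\frac12\le h^p\max_{[0,ph]}|q^{(p)}|\le\Big(\frac{2ph}a\Big)^p2^{-p-1}e^{4j\sqrt a},$$

so $j\ge J$.

For the largest integer $j<J$, the minimax value over $\mathbb P_j^*$ on $\Lambda$ equals that on some subset of $j+1$ points. Let $A$ be diagonal, with these points and $h,\dots,ph,a,1$ as simple eigenvalues. Worst-case and ideal GMRES coincide for normal matrices [12]. Hence for some $b$, unrestarted GMRES needs at least $J$ steps to reach the tolerance $2^{-p-1}$.

For this matrix $\log\kappa_F=O(\log(1/h))$, while $\log(a/2ph)\ge\frac12\log(1/h)$. With $\kappa=\kappa_F$, the bound (14) for this single system is therefore $O(J)$. In this example the whole cost of the lean variant, including the construction of $\mathcal W$, is within a constant factor of the cost of one unrestarted solve. We do not know whether the additional logarithmic factor in Theorems 3.1 and 3.2 is necessary.
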